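# A Short Proof of the Tang–Jin Stability Criterion for Randomly Disrupted Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Road and data networks must absorb capacity losses and sensing faults that come and go at random. For acyclic networks with cooperative flows and finite-state Markov disruptions, Tang and Jin gave a stability criterion relative to an attracting invariant set. It requires a worst-case net flow to be negative on average at each link of unbounded density. We give a short, self-contained proof. A long queue stays long for enough time that the disruptions average out. This bounds the mean density of each link by the mean densities upstream, and induction does the rest. We need no network-wide Lyapunov function, Poisson equation or Foster–Lyapunov theorem. The same argument gives their refined criterion. For links with infinite storage, unrestricted receiving flows and positive expected capacities, it also gives their max-flow min-expected-cut theorem.

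## 1 Introduction

### 1.1 Motivation

A dynamic flow network describes traffic moving between links that store it. Incidents reduce what a link can discharge, and faulty sensors mislead the controllers that route the traffic. When such events recur, one wants to know which demands keep the mean densities bounded.

The main theorem of Tang and Jin [1, Theorem 1] gives a sufficient condition that allows both kinds of disruption, as well as congestion spillback. Roughly, it says that whenever a link is congested, the traffic on it and upstream of it decreases on average. This paper turns that reading directly into a proof.

### 1.2 Related work

Jin and Amin [2] studied freeways with Markovian capacities by combining invariant sets with switched Lyapunov functions. Tang and Jin [1] treated general acyclic networks, and theirs is the only earlier proof of the criterion that we know. It uses one switched polynomial Lyapunov function for the whole network. Its mode offsets come from a Poisson equation, and its link weights from a system of inequalities that controls the cross terms. The Foster–Lyapunov theorem [3] then applies. A node-by-node analysis with six classes of adjacent links reduces the condition to a compact set.

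Our tools have known origins. Taking a quadratic drift over a time window is standard for queues with Markov-modulated service [4, 5]. Feed-forward structure has long been exploited in stability proofs [6, 7]. The $\ell_1$ contraction principle for monotone flow networks is due to Como, Lovisari and Savla [8], and is related to the Crandall–Tartar lemma [9]. We prove the form of it that we need.

We also keep ideas from [1]. The weighted masses used below are adapted from factors in its Lyapunov functions. Our Lemma 1 is a network-wide form of its computation at a node.

### 1.3 Our contributions

We address two questions.

1. Can the criterion be proved one link at a time?
2. Why does a bound on the invariant set hold, with the same constant, from every initial state?

For the first, we square one weighted mass per link and compare its values a fixed time apart. The time window makes mode offsets unnecessary. Treating the links separately removes the cross terms and the link weights. A three-sentence argument replaces the analysis at the nodes. The only probabilistic inputs to Theorem 1 are the Markov property and the convergence of time averages of a finite chain.

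For the second, [1] verifies its drift inequality on the invariant set and takes the passage to other initial states as known. We supply that step. It needs an argument because the entrance time is not assumed to have any finite moment.

Section 2 sets up the model. Section 3 proves both stability criteria of [1], and Section 4 applies the method to open-loop control. Section 5 concludes.

## 2 Dynamic flow network with cyber-physical disruptions

Consider a finite acyclic directed network with link set $\mathcal E$. A constant demand $\alpha\ge0$ enters link $e_o$, and every link lies on a path from $e_o$ to the destination. Let $\mathcal A_e^-$ be the set of links strictly upstream of $e$.

The density $x_e$ ranges over $[0,x_e^{\max}]$ or $[0,\infty)$, according to the storage of link $e$. Let $\mathcal X$ be the product of these intervals, and write $|x|=\sum_e x_e$.

### 2.1 Flows, control laws and disruptions

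Let $\mathcal S$ be a finite set of disruption modes, and fix a control law $\mu$. In mode $s$, it produces a flow $q_{ej}(s,x)$ from each link $e$ to each successor $j$.

The *inflow* of $e$ is $\sum_i q_{ie}$, except that the inflow of $e_o$ is $\alpha$. The *outflow* of $e$ is $\sum_j q_{ej}$, except that a link ending at the destination discharges its sending flow $f_e(s,x_e)$. Let $G_e(s,x)$ be inflow minus outflow.

**Assumption 1.** In every mode:

1. The flows $q_{ej}$ and $f_e$ are bounded and Lipschitz, and the vector field $G$ keeps the state in $\mathcal X$.
2. Each $f_e$ is non-decreasing in $x_e$.
3. For $k\ne e$, the inflow of $e$ is non-decreasing in $x_k$, and its outflow is non-increasing in $x_k$.

These properties follow from [1, Assumption 3]. We use the monotonicity through two consequences:

$$
G_j\ \text{is non-decreasing in } x_k \text{ for } k\ne j, \tag{1}
$$

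$$
\sum_j G_j\ \text{is non-increasing in every } x_k. \tag{2}
$$

Statement (2) holds because $\sum_jG_j$ equals $\alpha$ minus the sending flows of the links ending at the destination.

### 2.2 Piecewise-deterministic Markov model

The mode $S(t)$ is an ergodic Markov chain on $\mathcal S$, with rates $\lambda_{ss'}$ and stationary distribution $p$. The densities solve $\dot X=G(S,X)$. We write $\mathbb E_t$ for expectation given the history up to time $t$.

### 2.3 Stability and throughput

For a non-negative process $Y$ with locally bounded mean, defined from some time $t_0$ on, put

$$
\langle Y\rangle:=\limsup_{t\to\infty}\frac1t\int_{t_0}^t\mathbb E\,Y(u)\,du .
$$

This quantity is subadditive in $Y$ and does not change if $t_0$ is increased.

**Definition 1.** The network is *stable* if there is $Z<\infty$ such that $\langle|X|\rangle\le Z$ for every initial condition in $\mathcal S\times\mathcal X$. Its *throughput* is the supremum of the demands for which it is stable.

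**Definition 2.** A subset of $\mathcal X$ is *positively invariant* if no trajectory leaves it. A positively invariant set $\mathcal X^\mu$ is an *invariant set* if also $\Pr\{X(t)\in\mathcal X^\mu\}\to1$ from every initial condition.

Given $\mathcal X^\mu$, let $\underline x_e$ and $\bar x_e$ be the infimum and supremum of $x_e$ on it. Put $\mathcal E_{\rm inf}=\{e:\bar x_e=\infty\}$.

For $e\in\mathcal E_{\rm inf}$, let $\mathcal B_e^+$ be any set of links that are downstream of $e$ and outside $\mathcal E_{\rm inf}$. The set of bottlenecks used in [1] is one such choice. By acyclicity, $\{e\}$, $\mathcal A_e^-$ and $\mathcal B_e^+$ are disjoint.

## 3 Resiliency analysis

For $\ell\notin\mathcal E_{\rm inf}$, let $\rho_\ell$ equal $0$ below $\underline x_\ell$, equal $1$ from $\bar x_\ell$ on, and be linear in between. The *net flow* of a link $e\in\mathcal E_{\rm inf}$ is

$$
N_e(s,x):=G_e(s,x)+\sum_{m\in\mathcal A_e^-}G_m(s,x)+\sum_{\ell\in\mathcal B_e^+}\rho_\ell(x_\ell)\,G_\ell(s,x). \tag{3}
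$$

Fix a threshold $c_e\in[0,\infty)$. Let $\mathcal D_e$ consist of the states with

- $x_e=c_e$;
- $x_m=\underline x_m$ for $m\in\mathcal A_e^-$;
- $x_\ell\in[\underline x_\ell,\bar x_\ell]$ for $\ell\in\mathcal B_e^+$;
- $x_n=\bar x_n$ for every other link $n$.

As in [1], a coordinate $\bar x_n=\infty$ stands for a limit. The limit exists because $N_e$ is bounded and, by (1), non-decreasing in these coordinates.

### 3.1 Main results

**Theorem 1** ([1, Theorem 1]). *Let an acyclic network satisfy Assumption 1 and have an invariant set $\mathcal X^\mu$. It is stable if*

$$
\sum_{s\in\mathcal S}p_s\sup_{x\in\mathcal D_e}N_e(s,x)<0\qquad\text{for all } e\in\mathcal E_{\rm inf}. \tag{4}
$$

In [1], $c_e$ is the largest critical density of link $e$ over all modes. If that density is infinite, we read (4) as its limit as $c_e\to\infty$. The strict inequality then holds at some finite $c_e$, so this case is covered too.

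The refined criterion allows more general weights on the bounded links. Put $\mathcal H_e=(\mathcal A_e^-\setminus\mathcal E_{\rm inf})\cup\mathcal B_e^+$. Let $\phi_e(s,x)\ge0$ be continuously differentiable in $x$ and depend only on $s$ and the coordinates in $\mathcal H_e$. Define

$$
W_e^*(s,x):=x_e+\sum_{m\in\mathcal A_e^-\cap\mathcal E_{\rm inf}}x_m+\phi_e(s,x),
$$

$$
N_e^*(s,x):=\nabla_xW_e^*(s,x)^{\mathsf T}G(s,x)+\sum_{s'}\lambda_{ss'}\big(\phi_e(s',x)-\phi_e(s,x)\big).
$$

Define $\mathcal D_e^*$ like $\mathcal D_e$, but let $x_\ell$ range over $[\underline x_\ell,\bar x_\ell]$ for every $\ell\in\mathcal H_e$.

**Theorem 2.** *Let an acyclic network satisfy Assumption 1 and have an invariant set $\mathcal X^\mu$. Suppose that all partial derivatives of each $\phi_e(s,\cdot)$ lie in $[0,1]$ on $\mathcal X^\mu$. The network is stable if*

$$
\sum_{s\in\mathcal S}p_s\sup_{x\in\mathcal D_e^*}N_e^*(s,x)<0\qquad\text{for all } e\in\mathcal E_{\rm inf}.
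$$

This contains [1, Theorem 2]. There $\phi_e(s,\cdot)$ is a positive definite quadratic form in a vector of monomials, and the supremum must be negative in every mode.

### 3.2 Numerical example

Take two links in series, with densities $x_0\in[0,\infty)$ and $x_1\in[0,2]$, joined by the flow $q=\min\{x_0,1,2-x_1\}$. The second link discharges $f_1=\min\{x_1,1\}$ when open and $f_1=0$ when blocked. It switches in each direction at rate $1$.

Let $\alpha=3/8$, $\mathcal X^\mu=\mathcal X$, $c_0=1$ and $\mathcal B_0^+=\{1\}$. For $x_0\ge1$,

$$
N_0=\tfrac38-\big(1-\tfrac{x_1}2\big)\min\{1,2-x_1\}-\tfrac{x_1}2f_1 .
$$

Its maximum is $-1/2$ in the open mode and $3/8$ in the blocked mode. The average is $-1/16$, so (4) holds.

Here $N_0$ is the rate of change of $W=x_0+x_1^2/4$. If $x_0\ge21$, the queue stays above its threshold for the next $20$ time units. Over that window, the expected change of $W$ is at most $-20/16+7/32<-1$ from either mode. The general proof rests on the same observation.

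### 3.3 Proof of Theorem 1

The proof has three steps. We first bound the mean densities under a condition on trajectories, then derive that condition from (4), and finally admit all initial states.

#### Step 1: one link at a time

**Proposition 1.** *Let the network be acyclic, with $G$ bounded and Lipschitz, and let $\mathcal Y\subseteq\mathcal X$ be positively invariant. Suppose that each link $e$ whose density is unbounded on $\mathcal Y$ has a Lipschitz function $W$, a constant $c\ge0$, and a function $\nu:\mathcal S\to\mathbb R$ with $\sum_sp_s\nu(s)<0$, such that*

$$
x_e\le W(x)\le x_e+\sum_{m\in\mathcal A_e^-}x_m+c\qquad\text{on }\mathcal Y, \tag{5}
$$

*and, along every trajectory in $\mathcal Y$,*

$$
\tfrac{d}{dt}W(X(t))\le\nu(S(t))\qquad\text{for almost every } t \text{ with } X_e(t)\ge c. \tag{6}
$$

*Then there is $Z<\infty$ such that $\langle|X|\rangle\le Z$ for every trajectory started in $\mathcal Y$. The trajectory may start at any fixed time $t_0$, from any bounded random state determined by the history up to $t_0$.*

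*Proof.* Fix such a link $e$. Write $W(t)=W(X(t))$ and $U(t)=\sum_{m\in\mathcal A_e^-}X_m(t)$. Let $L$ bound $|\dot X_e|$ and $|\dot W|$. All expectations below are finite, since $X$ has a bounded start and bounded speed.

By ergodicity, we can choose $T>0$ with

$$
\mathbb E\Big[\int_0^T\nu(S(u))\,du\ \Big|\ S(0)=s\Big]\le-1\qquad\text{for all } s.
$$

Put $\Delta=W(t+T)-W(t)$ and $R=LT$. If $X_e(t)\ge c+R$, then $X_e\ge c$ throughout $[t,t+T]$. So (6) and the Markov property give

$$
|\Delta|\le R\ \text{ always},\qquad \mathbb E_t\Delta\le-1\ \text{ if } X_e(t)\ge c+R. \tag{7}
$$

If instead $X_e(t)<c+R$, then $W(t)\le U(t)+2c+R$ by (5). In both cases,

$$
W(t)\,\mathbb E_t\Delta\le-W(t)+(R+1)\big(U(t)+2c+R\big).
$$

Since $W(t)\ge X_e(t)$, there is a constant $K$, depending only on $c$ and $R$, such that

$$
\mathbb E_t\big[W(t+T)^2-W(t)^2\big]=2W(t)\,\mathbb E_t\Delta+\mathbb E_t[\Delta^2]\le-2X_e(t)+K\big(1+U(t)\big).
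$$

Take expectations and integrate over $t\in[t_0,\tau]$. The left side telescopes and is at least $-\int_{t_0}^{t_0+T}\mathbb E[W(t)^2]\,dt$. Dividing by $\tau$ and letting $\tau\to\infty$ gives

$$
2\langle X_e\rangle\le K\Big(1+\sum_{m\in\mathcal A_e^-}\langle X_m\rangle\Big). \tag{8}
$$

Now take the links in order from upstream to downstream. Each is either bounded on $\mathcal Y$ or bounded in mean by (8) in terms of earlier links. None of these bounds depends on the start, and we let $Z$ be their sum. ∎

#### Step 2: monotonicity

**Lemma 1.** *Under Assumption 1, let $x,y\in\mathcal X$ and $w\in[0,1]^{\mathcal E}$. Suppose that $w_k=1$ whenever $x_k>y_k$, and $w_k=0$ whenever $x_k<y_k$. Then $w^{\mathsf T}G(s,x)\le w^{\mathsf T}G(s,y)$ for all $s$.*

*Proof.* Move from $y$ to $x$ one coordinate at a time. By (1), lowering a coordinate with $w_k=0$ cannot increase $w^{\mathsf T}G=\sum_{j\ne k}w_jG_j$. By (1) and (2), raising a coordinate with $w_k=1$ cannot increase $w^{\mathsf T}G=\sum_jG_j-\sum_{j\ne k}(1-w_j)G_j$. ∎

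For $e\in\mathcal E_{\rm inf}$, take

$$
W(x)=x_e+\sum_{m\in\mathcal A_e^-}x_m+\sum_{\ell\in\mathcal B_e^+}\int_0^{x_\ell}\rho_\ell(z)\,dz,
$$

$$
\nu(s)=\sup_{x\in\mathcal D_e}N_e(s,x),\qquad c=c_e+\sum_{\ell\in\mathcal B_e^+}\bar x_\ell .
$$

Then (5) holds on $\mathcal X^\mu$, and $\nu$ has negative mean by (4). Along trajectories in $\mathcal X^\mu$, the chain rule gives $\frac d{dt}W(X)=N_e(S,X)$ almost everywhere. (If $\underline x_\ell=\bar x_\ell$, then $X_\ell$ is constant and contributes zero to both sides.)

Let $x\in\mathcal X^\mu$ with $x_e\ge c$, and let $y\in\mathcal D_e$ agree with $x$ on $\mathcal B_e^+$. The weights in (3) are the same at $x$ and $y$. They equal $1$ on $\{e\}\cup\mathcal A_e^-$, where $x_k\ge y_k$. They equal $0$ outside $\{e\}\cup\mathcal A_e^-\cup\mathcal B_e^+$, where $x_k\le y_k$. Lemma 1, followed by a limit in any infinite coordinates of $y$, gives

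$$
N_e(s,x)\le N_e(s,y)\le\nu(s).
$$

This proves (6). Proposition 1 now gives a bound $Z$ for all trajectories started in $\mathcal X^\mu$.

#### Step 3: arbitrary initial states

Let $X$ start at any $x\in\mathcal X$. Let $Y$ start at a point of $\mathcal X^\mu$ and follow the same modes. For almost every $t$,

$$
\frac d{dt}\sum_k(X_k-Y_k)^+=\sum_{k:\,X_k>Y_k}\big(G_k(S,X)-G_k(S,Y)\big)\le0
$$

by Lemma 1. Hence $|X(t)|\le|Y(t)|+|x|$ for all $t$.

Fix $t_0$. For $t\ge t_0$, let $\tilde X(t)=X(t)$ if $X(t_0)\in\mathcal X^\mu$, and let $\tilde X(t)=Y(t)$ otherwise. Then $\tilde X$ is a trajectory in $\mathcal X^\mu$ whose state at $t_0$ is bounded and determined by the history. Therefore

$$
\langle|X|\rangle\le\langle|\tilde X|\rangle+|x|\Pr\{X(t_0)\notin\mathcal X^\mu\}\le Z+|x|\Pr\{X(t_0)\notin\mathcal X^\mu\}.
$$

Letting $t_0\to\infty$ gives $\langle|X|\rangle\le Z$. This proves Theorem 1. ∎

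### 3.4 Proof of Theorem 2

Take $W(t)=W_e^*(S(t),X(t))$ and $\nu(s)=\sup_{\mathcal D_e^*}N_e^*(s,\cdot)$. The function $\phi_e$ is bounded on $\mathcal S\times\mathcal X^\mu$, so (5) holds in every mode for some $c\ge c_e$.

Given $x\in\mathcal X^\mu$ with $x_e\ge c$, let $y\in\mathcal D_e^*$ agree with $x$ on $\mathcal H_e$. The jump term in $N_e^*$ is the same at $x$ and $y$, and so is the weight vector $\nabla_xW_e^*\in[0,1]^{\mathcal E}$. As in Step 2, Lemma 1 gives $N_e^*(s,x)\le\nu(s)$.

Since $N_e^*$ is the generator of $(S,X)$ applied to $W_e^*$, Dynkin's formula gives

$$
\mathbb E_t\Delta=\mathbb E_t\int_t^{t+T}N_e^*(S(u),X(u))\,du .
$$

With $T$ chosen as before, (7) therefore holds for $R=T\sup\sum_k|G_k|+\sup_{\mathcal S\times\mathcal X^\mu}\phi_e$. The rest of the proof of Proposition 1 uses only (5) and (7), and Step 3 is unchanged. ∎

## 4 Resilient control design

Suppose now that all links have infinite storage and unrestricted receiving flows. In the model of [1], a control $\mu$ then produces the flows

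$$
q_{ej}=\min\Big\{\mu_{ej},\ \frac{\mu_{ej}}{\sum_{j'}\mu_{ej'}}\,f_e\Big\}.
$$

The capacity of link $e$ in mode $s$ is $Q_{se}=\sup f_e(s,\cdot)$, and its expected capacity is $\bar Q_e=\sum_sp_sQ_{se}$. The *min-expected-cut capacity* $C$ is the minimum cut for the capacities $\bar Q_e$.

### 4.1 Main result

By the max-flow min-cut theorem, there is a static flow of value $C$ that respects the capacities $\bar Q_e$. Let it carry $u_e$ through link $e$ and $u_{ej}$ from $e$ to $j$. Put $\gamma_{ej}=u_{ej}/u_e$, choosing any proportions that sum to one when $u_e=0$.

**Theorem 3** ([1, Theorem 3]). *Consider an acyclic network with infinite storage, unrestricted receiving flows, and bounded, Lipschitz, non-decreasing sending flows that vanish at zero. Suppose that $\bar Q_e>0$ for all $e$. Then the open-loop control $\mu_{ej}=\gamma_{ej}\max_sQ_{se}$ has throughput $C$.*

The condition $\bar Q_e>0$ is not stated in [1], but it is necessary. A link that never discharges keeps its initial content, so no single $Z$ serves all initial states.

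### 4.2 Proof of Theorem 3

*Sufficiency.* The control gives $q_{kj}=\gamma_{kj}f_k$. Fix $e$, and let $h_k$ be the probability that a walk from link $k$, with transition probabilities $\gamma$, visits $e$. Then $h_e=1$, $h$ vanishes outside $\{e\}\cup\mathcal A_e^-$, and $h_k=\sum_j\gamma_{kj}h_j$ for $k\ne e$. So $W(x)=h^{\mathsf T}x$ satisfies (5), and

$$
h^{\mathsf T}G=\alpha h_{e_o}+\sum_kf_k\Big(\sum_j\gamma_{kj}h_j-h_k\Big)=\alpha h_{e_o}-f_e .
$$

The same identity for the static flow gives $Ch_{e_o}=u_e\le\bar Q_e$. If $\alpha<C$, it follows that $\alpha h_{e_o}<\bar Q_e$. Thus $\nu(s)=\alpha h_{e_o}-f_e(s,c)$ has negative mean for large $c$, and it satisfies (6). Proposition 1 with $\mathcal Y=\mathcal X$ gives stability.

*Necessity.* Take a minimum cut $\mathcal C$. The total density of the links that start on its origin side has derivative at least $\alpha-\sum_{k\in\mathcal C}Q_{S(t)k}$. The long-run mean of this rate is $\alpha-C$. For $\alpha>C$, $\mathbb E|X(t)|$ therefore grows linearly, and the network is unstable. ∎

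## 5 Concluding remarks

For acyclic networks, the Tang–Jin criterion rests on two facts. Inequality (8) bounds each mean density by those upstream. Lemma 1 identifies the worst-case states and also compares trajectories with different starting points. We have not revisited the mode-dependent control of [1] or its extension to cyclic networks.

In Theorem 1, the law of the disruptions enters only through the choice of the window $T$. This suggests using the same argument for non-Markovian disruptions whose conditional time averages converge uniformly.
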